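# Space versus Approximation for d-dimensional Knapsack in Data Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stream of items, each with a profit and $d$ weights from $\{\frac1\Delta,\frac2\Delta,\ldots,1\}$, is to be packed into a knapsack with unit capacities. Ganguly and Sohler obtained approximation ratio $\Theta(1/\sqrt d)$ in space that is polylogarithmic in $\Delta$ but has $d$ in the exponent. We give bounds on the space needed for ratio $1/\alpha$ that match up to constant factors in the exponents. Let $d$ be sufficiently large and $\Delta\ge16\alpha^2$. For $2\sqrt d\le\alpha\le\gamma d$, where $\gamma>0$ is an absolute constant, the optimal space is $(d\log\Delta)^{\Theta(d/\alpha)}$ bits. For $1\le\alpha\le\sqrt d-\frac12$, it is $(2\alpha\log\Delta)^{\Theta(d/\alpha)}\Delta^{\Theta(d/\alpha^2)}$ bits.

Our algorithms are deterministic and make one pass. The lower bounds hold for randomized algorithms and apply to the product of space and passes. In particular, for $\Delta\ge d^2$, ratio $1/(2\sqrt d)$ takes space $(d\log\Delta)^{\Theta(\sqrt d)}$, and the best ratio attainable in space polynomial in $d$ and $\log\Delta$ is $\Theta(1/d)$.

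## 1 Introduction

An instance of the $d$-dimensional knapsack problem consists of $n$ items. Item $j$ has a profit $p_j$ and a column of weights $A_j=[A_{1,j},\ldots,A_{d,j}]^T$, all taken from $D=\{\frac1\Delta,\frac2\Delta,\ldots,1\}$, where $\Delta\ge2$. For a set $F$ of items, write $p(F)=\sum_{j\in F}p_j$ and $A_{s,F}=\sum_{j\in F}A_{s,j}$. The quantity of interest is

$$\mathrm{OPT}=\max\{p(F):A_{s,F}\le1\text{ for }s=1,\ldots,d\}.$$

A set satisfying these constraints is *feasible*. It has at most $\Delta$ items.

A streaming algorithm sees the items one at a time, in an arbitrary order. It has *ratio* $1/\alpha$ if it reports a value in $[\mathrm{OPT}/\alpha,\mathrm{OPT}]$, with probability at least $2/3$ if it is randomized. Our algorithms report the profit of a feasible set together with a template for that set. The template is either the list of its weight columns and profits, or a rule that selects its items when the stream is replayed. Logarithms are to base 2.

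Ganguly and Sohler [5] obtained ratio $1/(1+\sqrt{8d+1})$ using $2^{O(d)}(\log d\log\Delta)^{d+1}\log n$ bits. They also showed that beating ratio $1/t$ in dimension $t(t-1)$ takes $\Omega(\sqrt\Delta/t^2)$ bits. This identifies $1/\sqrt d$ as the right order when $d$ is fixed and the space is polylogarithmic in $\Delta$. It leaves open whether the exponential dependence on $d$ is needed, and what can be achieved without it.

Other work does not decide this question. The streaming algorithm of Yu, Xu and Cui [13] handles monotone submodular profits in space polynomial in $d$ and $\Delta$, but its ratio is about $1/(2d+1)$. Nisan's lower bound for set packing [11] is exponential in $d/\alpha^2$, and so is trivial from $\alpha=\sqrt d$ onwards. The partition families of Gargano, Körner and Vaccaro [6] improve that exponent to order $d/\alpha$ when $\alpha$ is fixed and $d\to\infty$. Offline, Doron-Arad, Kulik and Manurangsi [3] obtain ratio $\Omega(1/\sqrt d)$ in time $(d\log\Delta)^{O(d^2)}$ plus a polynomial in the input size.

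**Contributions and Overview.** We show that, for sufficiently large $d$ and $\Delta\ge16\alpha^2$, the optimal space for ratio $1/\alpha$ is

$$\begin{cases}(2\alpha\log\Delta)^{\Theta(d/\alpha)}\cdot\Delta^{\Theta(d/\alpha^2)}, & 1\le\alpha\le\sqrt d-\frac12,\\[2pt] (d\log\Delta)^{\Theta(d/\alpha)}, & 2\sqrt d\le\alpha\le\gamma d.\end{cases}$$

Here $\gamma$ and all hidden constants are absolute. Between the two ranges, the first expression is an upper bound and the second is a lower bound. Their exponents then differ by a constant factor and an additive $O(\log\Delta)$, and we do not close that gap.

For large $d$, the exponent $d+1$ of [5] can thus be lowered to $O(\sqrt d)$ while improving the ratio. For $\Delta\ge d^2$ it can be lowered no further, and space polynomial in $d$, $\log\Delta$ and $\log n$ allows only ratio $O(1/d)$, even with polynomially many passes. For $\alpha\ge2\sqrt d$, our upper bound also holds for the time per item. On the instances considered here, this reduces the exponent $O(d^2)$ of [3] to $O(\sqrt d)$.

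The algorithm uses the fact that a $1/\alpha$ fraction of a solution fills more than half of the sack in only $O(d/\alpha)$ dimensions. To replace one of its items, it suffices to match that item in these dimensions and to have weight at most $1/2$ in the others. The three factors of the space bound arise as follows.

1. Naming these dimensions costs a factor $(2\alpha)^{O(d/\alpha)}$.
2. Recording rounded weights in them costs a factor $(2\log\Delta)^{O(d/\alpha)}$.
3. Rounding is harmful in only $O(d/\alpha^2)$ dimensions, and recording exact weights there costs a factor $\Delta^{O(d/\alpha^2)}$.

We prove that each factor is necessary by a separate reduction from multi-party set disjointness. The first factor is the difficult one, and requires a hypergraph with many large induced matchings.

## 2 Compressed representation

In Sections 2 and 3 and in the appendix we assume that $\Delta$ is even, doubling it if necessary.

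We use the two-sided rounding of [5]. For $0<\epsilon\le1/8$, take the numbers $1/2$ and $1$, together with $g$ and $1-g$ for each $g=(1+\epsilon)^i/\Delta<1/2$ with integer $i\ge0$. Round each of them down to a multiple of $1/\Delta$, and call the resulting grid $\Gamma$. Then $1/2\in\Gamma\subseteq D$ and $|\Gamma|=O(\epsilon^{-1}\log\Delta)$. Let $up(x)$ be the least element of $\Gamma$ that is at least $x$. Consecutive values of $g$ differ by a factor $1+\epsilon$, so

$$x\le up(x)\le x+\epsilon\min(x,1-x),\qquad x\in D.\tag{1}$$

A set $R$ *overflows* in dimension $s$ if $\sum_{j\in R}up(A_{s,j})>1$.

The *mass* $m_j$ of an item is $\sum_sA_{s,j}$ rounded up to an integer power of two. There are $O(\log\Delta)$ possible masses. Write $m(R)=\sum_{j\in R}m_j$. Every feasible set has mass at most $2d$.

**Compressed instance.** Besides $\epsilon$, the summary has three parameters: a mass bound $\mu$, a number $z$ of exact dimensions, and a list length $M$. A *box* is a vector $c\in D^d$ with at most $3\mu$ coordinates different from $1/2$ and at most $z$ coordinates outside $\Gamma$.

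For each box $c$ and each mass $m$, we keep a list of the $M$ most profitable items seen with $A_j\le c$ and $m_j=m$. If there are fewer than $M$ such items, we keep them all. An item is stored once, for as long as some list points to it.

**Space requirement.** For $\alpha\ge1$ we have $\sum_{i\le h}\binom di\le\alpha^h(1+1/\alpha)^d\le\alpha^he^{d/\alpha}$. To specify a box, choose the coordinates different from $1/2$, give each a grid value or mark it as exact, and choose the exact values. The number of boxes is therefore at most

$$e^{d/\alpha}\,\big(\alpha(|\Gamma|+1)\big)^{3\mu}\,\Delta^z.\tag{2}$$

The summary takes this number times $M\cdot\mathrm{poly}(d,\log\Delta,\log M)$ bits. The same space suffices to try all subsets of the stored items.

**Definition 1.** *A feasible set $R$ is* light *if $|R|\le M$, $m(R)\le\mu$, and $R$ overflows in at most $z$ dimensions.*

The summary preserves the profit of every light set. The proof is an exchange argument of the kind used for representative families [10].

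**Lemma 1.** *For every light set $R$, some feasible set of stored items has profit at least $p(R)$.*

*Proof.* Fix $Z$ to be the set of dimensions in which $R$ overflows. For every item $j$, put $B_{s,j}=A_{s,j}$ if $s\in Z$ and $B_{s,j}=up(A_{s,j})$ otherwise. Then

$$|R|\le M,\qquad m(R)\le\mu,\qquad B_{s,R}\le1\ \text{ for all }s.\tag{3}$$

We show that an unstored item $j\in R$ can be replaced by a stored item, preserving (3) and losing no profit. Since $B\ge A$, repeating this step proves the lemma.

Let $T=\{s:B_{s,R}>1/2\}$. By (1), $|T|\le2(1+\epsilon)\mu\le3\mu$. Put $c_s=B_{s,j}$ for $s\in T$ and $c_s=1/2$ otherwise. All coordinates of $c$ outside $Z$ lie in $\Gamma$, so $c$ is a box. Also $A_j\le B_j\le c$.

Since $j$ is not stored, the list of $(c,m_j)$ contains $M$ items of profit at least $p_j$. As $|R\setminus\{j\}|<M$, one of them, say $j'$, is outside $R$. We have $A_{j'}\le c$, and hence $B_{j'}\le c$, because $c_s\in\Gamma$ for $s\notin Z$.

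Replace $j$ by $j'$. The size and mass of $R$ are unchanged. For $s\in T$, the load $B_{s,R}$ does not increase. For $s\notin T$, the new load is at most $1/2+1/2$. □

## 3 Light Subsets of a Feasible Solution

It remains to find a profitable light set. We first bound the weight that must be left out of a solution to make room for rounding.

**Lemma 2.** *Let $F$ be feasible, let $u$ be a heaviest item of $F$ in dimension $s$, and let $b=A_{s,F\setminus\{u\}}$. If $R\subseteq F$ and $A_{s,F\setminus R}\ge2\epsilon b$, then $R$ does not overflow in dimension $s$.*

*Proof.* Let $\beta=1-A_{s,u}$, so that $b\le\beta$. Then

$$A_{s,R}\le A_{s,u}+(1-2\epsilon)b\le1-2\epsilon\beta.$$

By (1), rounding adds at most $\epsilon\beta$ to $u$ and at most $\epsilon b\le\epsilon\beta$ to the other items together. □

When exact dimensions are affordable, a random subset suffices.

**Lemma 3.** *Let $\alpha\ge16$ and $q=16/\alpha$. Set $\epsilon=1/8$, $\mu=8qd$, $z=\lfloor16q^2d\rfloor$ and $M=\Delta$. Then some single item or some light set has profit at least $\mathrm{OPT}/\alpha$.*

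*Proof.* Suppose that every item has profit less than $\mathrm{OPT}/\alpha$. Let $F$ be optimal, and form $R$ by keeping each item of $F$ independently with probability $q$. Then $R$ is feasible and $|R|\le M$.

Fix a dimension $s$, with $u$ and $b$ as in Lemma 2. If $b=0$, there is no overflow in $s$. Otherwise, split $F$ into two parts by adding its items one at a time to the part that is currently lighter in dimension $s$. The two weights sum to $A_{s,u}+b$ and differ by at most $A_{s,u}$, so each is at least $b/2$.

If $R$ overflows in $s$, then Lemma 2 gives $A_{s,F\setminus R}<b/4$. Thus $R$ contains more than half the weight of each part. These two events are independent, and each has probability at most $2q$ by Markov's inequality. The expected number of overflowing dimensions is therefore at most $4q^2d$.

By Markov's inequality, $R$ overflows in more than $z$ dimensions with probability at most $1/4$. Likewise, $m(R)>\mu$ with probability at most $1/4$. The profit $p(R)$ has mean $q\,\mathrm{OPT}$ and variance at most $q\,\mathrm{OPT}^2/\alpha$. By Chebyshev's inequality,

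$$\mathsf{Pr}\{p(R)<q\,\mathrm{OPT}/2\}\le\frac4{q\alpha}=\frac14.$$

Some $R$ avoids all three events. It is light and has profit at least $8\,\mathrm{OPT}/\alpha$. □

To do without exact dimensions we color a conflict graph, following [5]. With a fine grid, only the two heaviest items in each dimension matter.

**Lemma 4.** *Let $M\ge4$, $\epsilon=1/(2M)$ and $z=0$. Every feasible set $F$ with $|F|\le M$ can be partitioned into at most $\sqrt{2d}+1+4d/\mu$ parts, each of which is light or a single item.*

*Proof.* Assume $|F|\ge2$. For each dimension, join the two heaviest items of $F$ by an edge, breaking ties arbitrarily. An optimal coloring with $\chi$ colors has an edge between every two color classes. Hence $\binom\chi2\le d$ and $\chi\le\sqrt{2d}+1$.

In each dimension, a subset of a color class omits one of the two heaviest items. In the notation of Lemma 2, that item weighs at least $b/M=2\epsilon b$. So no such subset overflows.

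Within each color class, start with singletons and repeatedly merge two parts that both have mass at most $\mu/2$. Every merged part has mass at most $\mu$ and is therefore light. At the end, each class has at most one part of mass at most $\mu/2$. Since $m(F)\le2d$, there are at most $4d/\mu$ other parts. □

### Packing the Small Items

Lemma 4 needs a bound on $|F|$. Let $\lambda=\lceil\log d\rceil+3$. Call an item *small* if all its weights are at most $1/\lambda$, and *large* otherwise. A feasible set has at most $\lambda d$ large items. For the small items we use the exponential prices of Awerbuch, Azar and Plotkin [1].

**Lemma 5.** *On the small items, ratio $1/(16\lambda)$ can be achieved deterministically in one pass with $\mathrm{poly}(d,\log\Delta)$ bits.*

*Proof.* Run the following rule for every power of two $v\in[1/(2\Delta),\Delta]$, and return the best run. The value $v$ serves as the template. Maintain the total profit and the loads $g_s$ of the accepted items, and let

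$$y_s=\frac v{4d}\,2^{\lfloor\lambda g_s\rfloor}.$$

Accept a small item $j$ exactly when $\sum_sy_s<v/2$ and $p_j\ge\sum_sy_sA_{s,j}$.

Before an acceptance, $2^{\lfloor\lambda g_s\rfloor}<2d$, so $\lambda g_s<\log d+2\le\lambda-1$. The accepted set therefore stays feasible.

Let $F$ be an optimal set of small items, which we may assume is nonempty. Consider the run with $v\le p(F)<2v$. The potential $\Phi=\frac v{4d}\sum_s2^{\lambda g_s}$ starts at $v/4$. Since $2^x-1\le x$ on $[0,1]$, accepting $j$ increases it by at most $2\lambda\sum_sy_sA_{s,j}\le2\lambda p_j$.

If $\sum_sy_s\ge v/2$ at the end, then $\Phi\ge v/2$, and the accepted profit is at least $v/(8\lambda)$. Otherwise, since prices never decrease, every rejected item has $p_j<\sum_sy_sA_{s,j}$ at the final prices. The rejected items of $F$ then have total profit at most $\sum_sy_s<v/2$, so the accepted profit is at least $v/2$. In both cases it is at least $p(F)/(16\lambda)$. □

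We can now state the upper bound. For the rest of the paper, let

$$E_1=\frac d\alpha\log(2\alpha\log\Delta),\qquad E_2=\frac d{\alpha^2}\log\Delta.$$

**Theorem 1.** *There is an absolute constant $d_0$ such that the following holds for $d\ge d_0$, $\Delta\ge2$ and $1\le\alpha\le d$. A deterministic one-pass algorithm achieves ratio $1/\alpha$ with $2^{O(E_1+E_2)}$ bits. If $\alpha\ge2\sqrt d$, then $2^{O(E_1)}$ bits and $2^{O(E_1)}$ time per item suffice.*

*Proof.* Since $\alpha\le d$, we have $\log(d\log\Delta)=O(E_1)$. Factors polynomial in $d$ and $\log\Delta$ can therefore be ignored.

*Case 1: $\alpha<16$.* For each of the $\Delta^d$ weight columns, keep the $\Delta$ most profitable items with that column. This preserves $\mathrm{OPT}$ and takes $2^{O(E_2)}$ bits.

*Case 2: $16\le\alpha<2\sqrt d$.* Keep the most profitable item, and the summary with the parameters of Lemma 3. Report the best feasible set among the kept items. Lemmas 1 and 3 give the ratio. We have $|\Gamma|=O(\log\Delta)$, $\mu=O(d/\alpha)$ and $M=\Delta$. Also $z+1=O(d/\alpha^2)$, because $d/\alpha^2>1/4$. By (2), the space is $2^{O(E_1+E_2)}$.

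*Case 3: $\alpha\ge2\sqrt d$.* Keep the most profitable item, and the summary with $M=\lambda d$, $\epsilon=1/(2M)$, $z=0$ and $\mu=20d/\alpha$. Run the algorithm of Lemma 5 as well. Let $V$ be the best profit found.

Split an optimal solution into its large and small items. By Lemmas 1 and 4, the large items form at most $\sqrt{2d}+1+\alpha/5$ parts, each of profit at most $V$. By Lemma 5, the small items have profit at most $16\lambda V$. Hence, for $d\ge d_0$,

$$\mathrm{OPT}\le\Big(\frac\alpha{\sqrt2}+\frac\alpha5+1+16\lambda\Big)V\le\alpha V.$$

Here $|\Gamma|=O(d\log d\log\Delta)$ and $d\le\alpha^2$, so (2) gives space $2^{O(E_1)}$. Appendix A replaces the summary and its final search by a dynamic program that also meets the time bound. □

## 4 Lower Bounds: Space, Dimension and Approximation Ratio

We now show that both $E_1$ and $E_2$ are needed.

**Theorem 2.** *There is an absolute constant $\gamma>0$ with the following property. Let $1\le\alpha\le\gamma d$ and $\Delta\ge16\alpha^2$. Every randomized algorithm that achieves ratio $1/\alpha$ with $P$ passes and $S$ bits satisfies $PS\ge2^{\gamma E_1}$. If also $\alpha\le\sqrt d-\frac12$, then $PS\ge2^{\gamma(E_1+E_2)}$. These bounds hold even when all profits are 1 and $\log n=O(d\log\Delta)$.*

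Throughout this section, $t=\lfloor\alpha\rfloor+1$ and $[t]=\{1,\ldots,t\}$. Thus $\alpha<t\le2\alpha$ and $\Delta\ge4t^2$. We multiply all weights by $\Delta$, so that they are integers in $[\Delta]$ and each capacity is $\Delta$.

In $t$-party set disjointness, player $a$ holds a subset $X_a$ of an $N$-element universe. Either the sets are pairwise disjoint, or one element belongs to all of them and they are otherwise disjoint. Distinguishing these cases with probability $2/3$ requires $\Omega(N/t)$ bits of communication, even on a shared blackboard with any number of rounds [7, 8]; see also [9]. The next definition isolates what the reductions in [5] and [11] require.

**Definition 2.** *A* rigid family *of size $N$ consists of weight columns $w(a,x)$, for $a\in[t]$ and $x$ in an $N$-element index set, such that*

1. *for each $x$, the columns $w(1,x),\ldots,w(t,x)$ fit in the sack together;*
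2. *for $x\ne y$ and all $a,b\in[t]$, the columns $w(a,x)$ and $w(b,y)$ do not fit together.*

A rigid family in fewer than $d$ dimensions can be padded with coordinates of weight 1.

**Lemma 6.** *If a rigid family of size $N$ exists in dimension $d$, then $PS=\Omega(N/t^2)$.*

*Proof.* Player $a$ creates an item of profit 1 and weight $w(a,x)$ for each $x\in X_a$. If the sets are disjoint, then $\mathrm{OPT}\le1$. If they share an element, then $\mathrm{OPT}\ge t>\alpha$. The players can therefore decide the instance by testing whether the reported value exceeds 1. They simulate the algorithm by passing on its state, using $O(PtS)$ bits. □

Our first family uses the logarithmically many scales of weights. As in the NP-hardness reduction of [2], an item that nearly fills a dimension is blocked by small weights of other items. The second family repeats the construction of [5] over several coordinates.

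**Lemma 7.** *In dimension $d\ge t$ there are rigid families of the following sizes.*

1. *$N_1=L^{\lfloor d/t\rfloor}$, where $L=\lfloor\log_t(\Delta/2)\rfloor\ge2$.*
2. *$N_2=Q^{\lfloor d/(t(t-1))\rfloor}$, where $Q=\lfloor\Delta/(4t)\rfloor$, provided $t(t-1)\le d$.*

*Proof.* (1) Let $k=\lfloor d/t\rfloor$. The indices are $x\in\{0,\ldots,L-1\}^k$, and the dimensions are pairs $(e,i)\in[t]\times[k]$. Put

$$w(a,x)_{e,i}=\begin{cases}\Delta-(t-1)t^{x_i},&a=e,\\ t^{x_i},&a\ne e.\end{cases}$$

For fixed $x$, every dimension sums to $\Delta$. The first value exceeds $\Delta/2$, so two columns of the same player do not fit together.

Now let $a\ne b$ and $x\ne y$. After exchanging $(a,x)$ and $(b,y)$ if necessary, $x_i<y_i$ for some $i$. The load of the two columns in dimension $(a,i)$ is $\Delta-(t-1)t^{x_i}+t^{y_i}>\Delta$.

(2) Let $k=\lfloor d/(t(t-1))\rfloor$. The indices are $x\in[Q]^k$, and the dimensions are triples $(e,f,i)$ with distinct $e,f\in[t]$ and $i\in[k]$. Put

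$$w(a,x)_{e,f,i}=\begin{cases}\Delta-tx_i-(t-2),&a=e,\\ tx_i,&a=f,\\ 1,&\text{otherwise.}\end{cases}$$

Again every dimension sums to $\Delta$, and the first value exceeds $\Delta/2$. If $a\ne b$ and $x_i<y_i$, the load of $w(a,x)$ and $w(b,y)$ in dimension $(a,b,i)$ is $\Delta+t(y_i-x_i)-(t-2)>\Delta$. □

### Encoding the Index in the Choice of Dimensions

In Lemma 7, each player nearly fills a fixed set of dimensions. To obtain the factor $t^{\Omega(d/t)}$, we let that set depend on the index. The object we need is a three-partite hypergraph with polynomially many induced matchings of linear size.

Fischer et al. [4] construct graphs on $n$ vertices with $n^{\Omega(1/\log\log n)}$ such matchings, which would lose a factor $\log\log t$ in our exponent. We combine their use of inner products modulo a period with the identities

$$2^h+2^h-2\cdot2^h=0,\qquad 2^{h+1}+2^0-2\cdot2^h=1.$$

These come from an example of Puccetti, Rigo, Wang and Wang [12], in which two triples of random variables have the same marginals but different constant sums.

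**Lemma 8.** *There is an absolute constant $K$ with the following property. For every $t\ge2$, there are sets $U$ and $Y$ with $|U|\le Kt$ and $t^{1/32}\le|Y|\le|U|$, and injections $f_{y,i}:[t]\to U$ for $y\in Y$ and $i\in\{1,2,3\}$, such that for all distinct $x,y\in Y$ and all $a\in[t]$,*

$$f_{x,i}(a)\notin f_{y,i}([t])\quad\text{for some }i.\tag{4}$$

*Proof.* Let $r$ be the least positive multiple of 12 with $2^{4r}\ge2\cdot24^3t$, and let $U=\{0,1\}^{4r}$. Then $|U|\le Kt$ for $K=2^{49}\cdot24^3$.

For $h\ge0$, let $\tau_h$ be the word consisting of $h$ ones followed by a zero. A string $\omega$ with at least $r$ zeros has a unique prefix of the form $\tau_{h_1}\cdots\tau_{h_r}$. For such a string, put $\phi(\omega)=(2^{h_1},\ldots,2^{h_r})$. Let $W\subseteq U$ consist of the strings with at least $2r$ zeros, so that $|W|\ge|U|/2\ge24^3t$.

*Step 1: three injections for each $x\in\{0,1\}^r$.* Reading from the left, cut $\omega\in W$ into $r$ pieces and a remainder. The $l$th piece is a word $\tau_h$ if $x_l=0$. It is one bit followed by a word $\tau_h$ if $x_l=1$. The cutting is unique, and it exists because each piece uses at most two zeros.

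For $i=1,2,3$, convert each piece into a pair (head, tail) by the following table, where $\varnothing$ is the empty word.

| $x_l$ | piece | $i=1$ | $i=2$ | $i=3$ |
|---|---|---|---|---|
| 0 | $\tau_h$ | $(\tau_h,\varnothing)$ | $(\tau_h,\varnothing)$ | $(\tau_h,\varnothing)$ |
| 1 | $1\tau_h$ | $(\tau_{h+1},\varnothing)$ | $(\tau_0,\tau_h)$ | $(\tau_h,1)$ |
| 1 | $0\tau_h$ | $(\tau_0,\tau_h)$ | $(\tau_{h+1},\varnothing)$ | $(\tau_h,0)$ |

Let $g_{x,i}(\omega)$ consist of the $r$ heads in order, then the $r$ tails in order, then the remainder. Every entry of the table preserves length, so $g_{x,i}(\omega)\in U$.

The map $g_{x,i}:W\to U$ is injective. Indeed, the heads can be read off from the left. Given $i$ and $x_l$, the $l$th head determines whether its tail is empty, a single bit, or a word $\tau_h$. So the tails can be read off next, and each pair determines its piece.

By the two identities above,

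$$\phi(g_{x,1}(\omega))+\phi(g_{x,2}(\omega))-2\phi(g_{x,3}(\omega))=x,\qquad\omega\in W.\tag{5}$$

*Step 2: choosing $Y$.* By Hoeffding's inequality, a Hamming ball of radius $r/4$ contains at most $2^re^{-r/8}$ points. A greedy choice therefore gives $Y\subseteq\{0,1\}^r$ with pairwise distances at least $r/4$ and $|Y|\ge2^{r/8}\ge t^{1/32}$. For $y\in Y$, let $\sigma_y=(1-2y_1,\ldots,1-2y_r)$. The inner product $\langle\sigma_y,x-y\rangle$ equals the Hamming distance between $x$ and $y$. Hence

$$r/4\le\langle\sigma_y,x-y\rangle\le r\qquad\text{for distinct }x,y\in Y.\tag{6}$$

*Step 3: restricting the injections.* Let $(\kappa_1,\kappa_2,\kappa_3)=(1,1,-2)$, and define

$$\psi_{y,i}(\omega)=\kappa_i\langle\sigma_y,\phi(\omega)\rangle\bmod2r.$$

Divide the residues modulo $2r$ into 24 intervals of $r/12$ consecutive residues. For a fixed $y$, classify each $\omega\in W$ by the three intervals that contain $\psi_{y,i}(g_{y,i}(\omega))$, $i=1,2,3$. Some class contains $t$ distinct strings $\omega_{y,1},\ldots,\omega_{y,t}$. Put $f_{y,i}(a)=g_{y,i}(\omega_{y,a})$. Then $\psi_{y,i}$ maps all of $f_{y,i}([t])$ into one interval.

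Suppose that (4) fails for $x$, $y$ and $a$. For each $i$, the values $\psi_{y,i}(f_{x,i}(a))$ and $\psi_{y,i}(f_{y,i}(1))$ then differ by less than $r/12$. Sum these differences over $i$ and apply (5) to both $x$ and $y$. We find that $\langle\sigma_y,x-y\rangle$ is congruent modulo $2r$ to an integer of absolute value less than $r/4$. This contradicts (6). □

**Lemma 9.** *If $d\ge3Kt$, there is a rigid family in dimension $d$ of size $N_3\ge t^{\lfloor d/(3Kt)\rfloor/32}$.*

*Proof.* We first build a family indexed by $Y$, with dimensions $(i,\omega)\in\{1,2,3\}\times U$. Put

$$w(a,y)_{i,\omega}=\begin{cases}\Delta-(t-1),&\omega=f_{y,i}(a),\\ 1,&\omega\in f_{y,i}([t])\setminus\{f_{y,i}(a)\},\\ t,&\omega\notin f_{y,i}([t]).\end{cases}$$

Since $f_{y,i}$ is injective, the sum over $a$ in each dimension is either $\Delta$ or $t^2\le\Delta$.

Given $x\ne y$ and any $a,b$, take $i$ from (4). In dimension $(i,f_{x,i}(a))$, the columns $w(a,x)$ and $w(b,y)$ have total weight $\Delta+1$. So the family is rigid.

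Now take $k=\lfloor d/(3Kt)\rfloor$ disjoint blocks of dimensions. For an index in $Y^k$, use its $l$th component in the $l$th block. Distinct indices differ in some block, so this family is rigid as well. □

*Proof of Theorem 2.* For small enough $\gamma$ we have $d\ge3Kt$. Lemmas 7 and 9 then give

$$\log N_1+\log N_3=\Omega\Big(\frac d\alpha\log(tL)\Big).$$

Since $\log\Delta<1+(L+1)\log t\le2Lt$, we have $2\alpha\log\Delta\le4t^2L\le(tL)^3$. Thus $\log\max(N_1,N_3)=\Omega(E_1)$.

If $\alpha\le\sqrt d-\frac12$, then $t(t-1)\le\alpha(\alpha+1)\le d$. Moreover $Q\ge\lfloor\sqrt\Delta/2\rfloor\ge\Delta^{1/8}$, because $\Delta\ge16$. In this case $\log N_2=\Omega(E_2)$, and so $\log\max(N_1,N_2,N_3)=\Omega(E_1+E_2)$.

Apply Lemma 6 to the largest available family. The division by $O(t^2)$ subtracts $O(\log(2\alpha))=O(E_1\alpha/d)=O(\gamma E_1)$ from the exponent. The hidden constants above do not depend on $\gamma$, so both bounds follow once $\gamma$ is small enough.

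Finally, each family has size at most $\Delta^d$, so the streams have at most $\Delta^d+t$ items. □

**Corollary 1.** *For every constant $C$ there is a $\delta>0$ such that, for all sufficiently large $d$ and all $\Delta\ge d^2$, no algorithm with $PS\le(d\log\Delta\log n)^C$ has ratio $1/(\delta d)$. Conversely, for every fixed $\delta\in(0,1]$ and all sufficiently large $d$, this ratio is achievable in one pass with $\mathrm{poly}(d,\log\Delta)$ bits.*

*Proof.* Take $\alpha=\delta d$ with $\delta\le\min(\gamma,1/4)$. For large $d$, Theorem 2 gives $PS\ge(d\log\Delta)^{\gamma/(2\delta)}$ on streams with $\log n=O(d\log\Delta)$. This exceeds the allowed bound when $\delta$ is small enough. The converse follows from Theorem 1. □

## References

1. B. Awerbuch, Y. Azar, and S. Plotkin. "Throughput-Competitive On-Line Routing". In *Proceedings of FOCS*, 1993.
2. C. Chekuri, K. Quanrud, and M. R. Torres. "$\ell_1$-sparsity Approximation Bounds for Packing Integer Programs". arXiv:1902.08698, 2019.
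3. I. Doron-Arad, A. Kulik, and P. Manurangsi. "Fine Grained Lower Bounds for Multidimensional Knapsack". arXiv:2407.10146, 2024.
4. E. Fischer, E. Lehman, I. Newman, S. Raskhodnikova, R. Rubinfeld, and A. Samorodnitsky. "Monotonicity Testing over General Poset Domains". In *Proceedings of STOC*, 2002.
5. S. Ganguly and C. Sohler. "d-dimensional Knapsack in the Streaming Model". In *Proceedings of ESA*, 2009.
6. L. Gargano, J. Körner, and U. Vaccaro. "Sperner Capacities". *Graphs and Combinatorics*, 9, 1993.
7. A. Gronemeier. "Asymptotically Optimal Lower Bounds on the NIH-Multi-Party Information Complexity of the AND-Function and Disjointness". In *Proceedings of STACS*, 2009.
8. T. S. Jayram. "Hellinger Strikes Back: A Note on the Multi-party Information Complexity of AND". In *Proceedings of APPROX-RANDOM*, 2009.
9. A. Kamath, E. Price, and D. P. Woodruff. "A Simple Proof of a New Set Disjointness with Applications to Data Streams". arXiv:2105.11338, 2021.
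10. B. Monien. "How to Find Long Paths Efficiently". *Annals of Discrete Mathematics*, 25, 1985.
11. N. Nisan. "The Communication Complexity of Approximate Set Packing and Covering". In *Proceedings of ICALP*, 2002.
12. G. Puccetti, P. Rigo, B. Wang, and R. Wang. "Centers of Probability Measures without the Mean". *Journal of Theoretical Probability*, 32, 2019.
13. Q. Yu, E. L. Xu, and S. Cui. "Streaming Algorithms for News and Scientific Literature Recommendation: Submodular Maximization with a d-Knapsack Constraint". arXiv:1603.05614, 2016.

## A The running time in Theorem 1

Let $\alpha\ge2\sqrt d$. Keep $M=\lambda d$ and $\mu=20d/\alpha\le d$ as in Case 3, but take $\epsilon=1/(2M^2)$. Small items and single items are handled as before. It suffices to match the profit of each merged part $R$ constructed in the proof of Lemma 4, where $F$ is the set of large items of an optimal solution. That construction does not depend on $\epsilon$.

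**Rounded running sums.** To *run* a sequence of items from a vector $x$, replace $x$ by $up(x+A_j)$ for each item $j$ in turn. The run *fails* if a coordinate of $x+A_j$ exceeds 1. This operation acts on each coordinate separately and is monotone in $x$.

Let $\ell(J)$ be the result of running a set $J$ from 0 in stream order. If the run succeeds, then $J$ is feasible. If also $|J|\le M$, then

$$\ell_s(J)\le(1+\epsilon)^MA_{s,J}\le\tfrac43A_{s,J}.\tag{7}$$

The run of $R$ succeeds. To see this, fix $s$ and take $u,b,\beta$ as in Lemma 2 and its proof. Since $R$ omits weight at least $b/M$, we have $A_{s,R}\le1-\beta/M$. Suppose that each earlier rounding added at most $2\epsilon\beta$, so that the accumulated error is at most $\beta/M$. The next value to be rounded is then at most 1. It is at most $2\beta$ if $u$ has not been added, and at least $1-\beta$ if it has. By (1), the next rounding also adds at most $2\epsilon\beta$, which completes the induction.

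**The table.** A cell is a pair $(c,m)$. Here $c\in\Gamma^d$ has at most $7\mu$ coordinates different from $1/2$, and $m\le\mu$ is a possible mass of a set of large items. The masses of large items are powers of two exceeding $1/\lambda$. So there are $O(\lambda\mu)$ choices of $m$, and each such set has at most $\lambda\mu\le M$ items. Counting as in (2) gives $2^{O(E_1)}$ cells.

When a large item $j$ arrives, we form $\{j\}$ and $J\cup\{j\}$ for every set $J$ held before its arrival. Each of these sets whose run succeeds is offered to every cell. Cell $(c,m)$ keeps the most profitable set $J$ offered so far with $\ell(J)\le c$ and $m(J)=m$. The space and the time per item are both $2^{O(E_1)}$.

**Correctness.** Let $j_1,\ldots,j_k$ be the items of $R$ in stream order, and let $R_i=\{j_1,\ldots,j_i\}$. Put $T=\{s:A_{s,R}>1/4\}$, so that $|T|\le4\mu$. We show by induction that for each $i$ there is a cell $(c^i,m(R_i))$ with two properties:

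1. once $j_i$ has been processed, the cell always holds a set of profit at least $p(R_i)$;
2. the run of $j_{i+1},\ldots,j_k$ from $c^i$ succeeds.

Let $J$ be the set in cell $(c^{i-1},m(R_{i-1}))$ when $j_i$ arrives, with $J=\emptyset$ if $i=1$. The run of $j_i,\ldots,j_k$ from $\ell(J)$ succeeds. For $i=1$ this is the run of $R$, and for $i>1$ it follows by monotonicity. Hence $J'=J\cup\{j_i\}$ is offered. It has mass $m(R_i)$ and profit at least $p(R_i)$.

Put $c^i_s=\ell_s(J')$ for $s\in T$, and $c^i_s=\max(\ell_s(J'),1/2)$ otherwise. By (7), at most $3\mu$ coordinates of $\ell(J')$ exceed $1/2$. Thus $(c^i,m(R_i))$ is a cell for which $J'$ is eligible, and the first property holds.

The second property is already known in coordinates with $c^i_s=\ell_s(J')$. In any other coordinate we have $c^i_s=1/2$ and $s\notin T$, so the run never exceeds $\frac43(\frac12+\frac14)=1$.

Taking $i=k$, the final table holds a feasible set of profit at least $p(R)$, as Case 3 requires. □
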